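\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hd}{\mathtt{hd}}
\newcommand{\td}{\tilde d}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\tOh}{\tilde{\mathcal{O}}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\score}{sc}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\poly}{poly}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\spnewtheorem*{fullone}{Theorem 1}{\bfseries}{\itshape}
\spnewtheorem*{fulltwo}{Theorem 2}{\bfseries}{\itshape}

\title{The streaming complexity of estimating the \texorpdfstring{$k$}{k}-median cost in the Hamming space}
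\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Estimating the $k$-Median Cost in Hamming Space}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In continuous $k$-median clustering under the Hamming distance, we receive $n$ strings of length $\ell$ and seek $k$ center strings that minimize the total distance from the strings to their nearest centers. El Ghazi, Ellert, Huang, and Starikovskaya recently gave a streaming $(1+\eps)$-approximation with a stated space bound of $\tOh(k\ell/\eps^2+k^2/\eps^4)$. We show that the fourth power of $1/\eps$ is inherent, even if only the optimal cost is wanted and the stream can be read several times. For $k\ge2$ and $\ell\ge\eps^{-2}\log(k/\eps)$, estimating the cost in $p$ passes requires $\tilde\Omega(k/(p\eps^4))$ bits, already for binary strings. This bound is unconditional. We match it with a one-pass algorithm that estimates the cost in $\tOh(k/\eps^4)$ bits over any alphabet of polynomial size, using exponential-time post-processing. Consequently, in the same range of parameters and for constant-size alphabets, finding the centers in any constant number $p\ge2$ of passes has space complexity $\tilde\Theta(k\ell+k/\eps^4)$.

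\keywords{Streaming Algorithms \and Space Lower Bounds \and $k$-Median Clustering \and Hamming Distance \and PCPs of Proximity}
\end{abstract}

\section{Introduction}
A clustering describes a dataset by a few representatives, and its cost says how faithful the description is. Given a multiset $X$ of $n$ strings in $\Sigma^\ell$, the continuous \emph{$k$-median clustering} problem under the Hamming distance is to choose a set $C\subseteq\Sigma^\ell$ of at most $k$ centers that minimizes $\sum_{x\in X}\hd(x,C)$. We denote the minimum by $\OPT(X)$ and study the memory needed to approximate it when $X$ arrives as a stream.

Motivated by sequencing data, El Ghazi, Ellert, Huang, and Starikovskaya~\cite{EEHS} gave a streaming algorithm that maintains a $(1+\eps)$-approximate set of centers. Their theorems suppress powers of $1/\eps$, and the space bound stated in their analysis is $\tOh(k\ell/\eps^2+k^2/\eps^4)$.\footnote{The notations $\tOh$, $\tilde\Omega$, and $\tilde\Theta$ hide factors polylogarithmic in $n\ell/\eps$.} The fourth power has two sources. Sampling the strings costs a factor $\eps^{-2}$, and dimension reduction leaves about $\eps^{-2}$ coordinates per string.

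It is not evident that these two factors must multiply, especially when the output is a single number. A sum of distances can be estimated from many crude measurements, since their errors average out. One might also hope that further passes help, as they do for the power method. We show that the factors do multiply, and that a constant number of passes does not change this.

\paragraph*{Related Work.}
The closest result on estimating the cost is due to Charikar and Waingarten~\cite{CW}. Their streaming algorithm for $L_p$ spaces with $p\in[1,2]$ covers binary strings and uses $\poly(k,1/\eps,\log(n\ell))$ bits. The only lower bounds that we know for this task are the folklore $\Omega(k)$ from set disjointness and $\Omega(\eps^{-2})$ from the gap-Hamming problem~\cite{CR}. Larger bounds are known for Euclidean coresets~\cite{CLSS,HLW} and for data structures that report the cost of \emph{every} set of centers~\cite{ZTHH}. These arguments query a summary at many different solutions, so they do not apply to an algorithm that reports only the optimum.

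Concerning running time, the binary problem is NP-hard already for $k=2$~\cite{Feige}, and it has a linear-time approximation scheme for fixed $k$ and $\eps$~\cite{FGLPS}. Conditional time lower bounds for the Euclidean counterpart appear in~\cite{CKSS,KM}.

\subsection{Results \& Overview}
An \emph{$\eps$-estimate} is a number between $(1-\eps)\OPT(X)$ and $(1+\eps)\OPT(X)$. Our main result is the following.

\begin{theorem}[Simplified]\label{thm:lower}
Let $k\ge2$ and $\ell\ge\eps^{-2}\log(k/\eps)$. A randomized $p$-pass algorithm that computes an $\eps$-estimate, or a $(1+\eps)$-approximate set of centers, for streams of up to $k/\eps^2$ strings in $\{0,1\}^\ell$ uses $\tilde\Omega(k/(p\eps^4))$ bits.
\end{theorem}

For the smallest such $\ell$ and constant $p$, this is the size of the whole input, up to polylogarithmic factors.

The proof starts from a simple effect. The majority string of $s$ nearly independent random strings is closer to them than a random center is, by a fraction of order $1/\sqrt s$. The exact saving depends on their correlations. For $s\approx\eps^{-2}$, an $\eps$-estimate therefore approximates the minimum of a quadratic form over partitions into $k$ parts of size $s$. Such a form can contain $\Theta(k)$ dense $s\times s$ blocks, which is room for $ks^2$ bits.

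The difficulty is to make one of these bits affect the optimum. We use each dense block as an associative memory that holds about $s$ words of about $s$ bits. A good partition must retrieve one stored word from nearly every block. A public part of the form then checks, by a probabilistically checkable proof (PCP) of proximity, that the words retrieved from two players witness an intersection of their sets. Storing words in a subspace is the projection rule for Hopfield networks~\cite{Hopfield,PGD}. PCPs and disjointness were combined earlier, for conditional time bounds, by Abboud, Rubinstein, and Williams~\cite{ARW}. They build a PCP from a communication protocol, whereas we use a PCP to rule out protocols.

The lower bound is tight, however long the strings are.

\begin{theorem}[Simplified]\label{thm:upper}
Over an alphabet of size $n^{\Oh(1)}$, an $\eps$-estimate can be computed in one pass with $\tOh(k/\eps^4)$ bits. With a second pass and $\tOh(k\ell|\Sigma|)$ more bits, one also obtains a $(1+\eps)$-approximate set of centers.
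\end{theorem}

As in~\cite{CW}, we sample strings, sketch them, and try all partitions of the sample. The last step takes exponential time, and we claim only the space bound. Two ideas give the right exponents. First, $\tOh(k/\eps^2)$ samples suffice because we only have to preserve solutions that resist one local improvement. Second, $\tOh(\eps^{-2})$ bits per sample suffice if a shared random choice of positions is followed by an independent thinning for each sample.

\begin{corollary}\label{cor:centers}
Let $|\Sigma|\ge2$ and $p\ge2$ be constants, and let $k\ge2$, $n\ge k/\eps^2$, and $\ell\ge\eps^{-2}\log(k/\eps)$. Finding a $(1+\eps)$-approximate set of centers in $p$ passes has space complexity $\tilde\Theta(k\ell+k/\eps^4)$.
\end{corollary}

The condition $k\ge2$ is necessary in Theorem~\ref{thm:lower}, since $\ell$ counters solve the binary $1$-median problem exactly. We do not determine the complexity for $\ell$ much smaller than $\eps^{-2}$.

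\section{Preliminaries}
Logarithms are binary, $[m]=\{1,\dots,m\}$, and $\eps\in(0,1/2)$. We write $x[j]$ for the $j$-th symbol of $x$, $\hd$ for the Hamming distance, $\odot$ for the entrywise product, and $\dist$ for the Euclidean distance to a subspace. Bits are identified with signs, and $+1$ stands for true.

\paragraph*{Weighted Sets.}
Sets of strings may contain repetitions. For a set $S$ with positive weights $w$, let $\nu(S,C)=\sum_{x\in S}w(x)\hd(x,C)$. Its minimum over $|C|\le k$ is $\OPT(S)$. Its minimum over $|C|=1$ is $\med(S)$, attained by a weighted plurality vote at each position. Thus $\OPT(S)$ is the minimum of $\sum_i\med(S_i)$ over partitions of $S$ into $k$ possibly empty parts. For unweighted $S\subseteq\{\pm1\}^\ell$ we have, as in~\cite{Feige},
\begin{equation}\label{eq:l1}
\med(S)=\frac12\Bigl(\ell|S|-\Bigl\|\sum_{x\in S}x\Bigr\|_1\Bigr).
\end{equation}

We use three times the following consequence of symmetrization and the vector contraction inequality.

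\begin{fact}[\cite{Maurer}]\label{fact:contraction}
Let $\xi_1,\dots,\xi_m$ be independent. Let $\phi_j=\phi_j(\lambda,\xi_j)\in\R^d$ be bounded and continuous in a parameter $\lambda$ from a compact set, and suppose that all $\phi_j$ vanish for some value of $\lambda$. If the functions $f_j\colon\R^d\to\R$ are $\kappa$-Lipschitz, then
\[
\E\sup_\lambda\Bigl|\sum_j\bigl(f_j(\phi_j)-\E f_j(\phi_j)\bigr)\Bigr|\le6\kappa\,\E\sup_\lambda\sum_j\langle\zeta_j,\phi_j\rangle,
\]
where the $\zeta_j$ are independent uniform vectors in $\{\pm1\}^d$.
\end{fact}

\paragraph*{Model of Computation.}
In each pass, the strings arrive in the same order and each is read from left to right. The parameters, including an upper bound $n\ge k$ on the number of strings, are known in advance. The answer is computed from the final memory state and must be correct with probability at least $2/3$. Space is measured in bits. The lower bound charges only for memory kept between strings and allows free access to random bits. The upper bound charges for all memory, including random seeds.

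\section{A Space Lower Bound via an Embedding}
In set disjointness, Alice and Bob each hold a binary vector and must decide whether the vectors \emph{intersect}, that is, have a common $1$.

\begin{fact}[\cite{KS,Razborov}]\label{fact:disj}
For vectors of length $d$ and any constant error probability below $1/2$, set disjointness requires $\Omega(d)$ bits of communication, even with public randomness and any number of rounds.
\end{fact}

The reduction has three steps. We turn disjointness into a system of constraints with a large gap (Step~1), express this system as a quadratic form on partitions (Step~2), and realize the form by binary strings (Step~3). For a large constant $c_0$, set
\[
\Lambda=\log^{c_0}\frac k\eps,\quad s=\Bigl\lfloor\frac1{\eps^{2}\Lambda^{8}}\Bigr\rfloor,\quad t=\Bigl\lfloor\frac s{\sqrt\Lambda}\Bigr\rfloor,\quad N=ks,\quad K=\Bigl\lfloor\frac k2\Bigr\rfloor.
\]
Hidden constants in this section do not depend on $c_0$. Since $\log(k/\eps)\ge2$, we may assume that $\sqrt\Lambda$ exceeds any fixed polynomial in $\log(k/\eps)$. We assume $s\ge\Lambda^8$ and treat the easy remaining case at the end.

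\paragraph*{Tools for Step 1: Codes, Proofs, and Memories.}

\begin{fact}[\cite{Spielman}]\label{fact:code}
There are an integer $c_1$ and a constant $\delta_1\in(0,1)$ such that, for every $d$, there is a code $E\colon\{0,1\}^d\to\{0,1\}^{c_1d}$ of relative distance at least $\delta_1$ with an encoding circuit of size $\Oh(d)$. The message can be taken to be a prefix of its codeword.
\end{fact}

\begin{fact}[{\cite[Section 9]{Dinur}, building on~\cite{BS}}]\label{fact:pcp}
For every satisfiable Boolean circuit of size $d$, inputs included, there is a system of $d\polylog d$ two-variable constraints on its inputs and on auxiliary variables over a constant-size alphabet with the following properties. Every accepted input has an extension that satisfies all constraints. If an input is at relative distance $\delta$ from the set of accepted inputs, then every extension violates an $\Omega(\delta)$ fraction of the constraints.
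\end{fact}

Standard transformations, given in Appendix~\ref{app}, yield the form that we need.

\begin{corollary}\label{cor:pcp}
For such a circuit, there is a CNF formula with $d\polylog d$ variables, at most three literals per clause, and $\Oh(1)$ occurrences per variable, with the following properties. Every accepted input extends to a satisfying assignment. If an assignment violates $u$ clauses, then its input part is within Hamming distance $\Oh(u)$ of an accepted input.
\end{corollary}

For $\sigma=(\sigma',\sigma'')\in\{\pm1\}^h\times\{\pm1\}^h$, call $\sigma'\odot\sigma''$ the \emph{word} of $\sigma$. The next lemma stores $\Omega(h)$ arbitrary words in a subspace without creating spurious ones. Its moment argument follows the idea of Friedgut, Kalai, and Naor~\cite{FKN}.

\begin{lemma}\label{lem:memory}
For every $\delta>0$ there is $\mu>0$ such that the following holds for all large $h$ and $m=\lfloor\mu h\rfloor$. For any $u_1,\dots,u_m\in\{\pm1\}^h$, there is an $m$-dimensional subspace $U\subseteq\R^{2h}$ such that
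\begin{enumerate}
\item every $u_i$ is the word of a sign vector in $U$;
\item if $\sigma\in\{\pm1\}^{2h}$ and $\dist^2(\sigma,U)\le\mu h$, then the word of $\sigma$ is within Hamming distance $\delta h$ of some $u_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\lambda\in\R^m$, let $Z_\lambda$ be its inner product with a uniform sign vector, and let $f(\lambda)=\E\bigl||Z_\lambda|-1\bigr|$. Call $R\in\{\pm1\}^{h\times m}$ \emph{good} if its singular values lie in $[\frac34\sqrt h,2\sqrt h]$ and
\[
f(\lambda)\le\frac1h\sum_{j}\bigl||(R\lambda)[j]|-1\bigr|+120\sqrt\mu\qquad\text{whenever }\|\lambda\|_2\le2.
\]
For small $\mu$ and large $h$, a uniform $R$ has the first property with probability at least $0.9$~\cite[Theorem 4.6.1]{Vershynin}. By Fact~\ref{fact:contraction}, the largest difference between $f(\lambda)$ and the average above has expectation at most $\frac{12}h\E\|R^T\zeta\|_2\le12\sqrt\mu$, where $\zeta$ is a uniform sign vector. By Markov's inequality, $R$ is good with probability at least $0.8$.

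Obtain $R'$ from $R$ by multiplying column $i$ entrywise by $u_i$. Then $R'$ is also uniform, so we can fix $R$ such that both matrices are good. The space $U=\{(R\lambda,R'\lambda):\lambda\in\R^m\}$ has dimension $m$ and satisfies the first claim.

Suppose that $\|\sigma-(R\lambda,R'\lambda)\|_2^2\le\mu h$. Then $\|R\lambda\|_2\le\frac32\sqrt h$, so $\|\lambda\|_2\le2$ and $f(\lambda)\le121\sqrt\mu$. By the Cauchy--Schwarz and Khintchine inequalities,
\begin{align*}
(\|\lambda\|_2^2-1)^2+2(\|\lambda\|_2^4-\|\lambda\|_4^4)&=\E(Z_\lambda^2-1)^2\\
&\le\sqrt{f(\lambda)\,\E(|Z_\lambda|+1)^7}=\Oh(\mu^{1/4}).
\end{align*}
Both summands on the left are nonnegative. Hence $\|\lambda\|_2^2$ and $\|\lambda\|_4^4$ are $1\pm\Oh(\mu^{1/8})$, and some $i$ has $\lambda[i]^2\ge\|\lambda\|_4^4/\|\lambda\|_2^2=1-\Oh(\mu^{1/8})$. So $\lambda$ is within $\Oh(\mu^{1/16})$ of a signed unit vector $\pm e_i$, and $\sigma$ differs from $\pm(Re_i,R'e_i)$ in $\Oh(\mu^{1/8}h)$ positions. For either sign, this vector has word $u_i$. It remains to take $\mu$ small.\qed
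\end{proof}

We now build the constraints. Let $h=c_1(c_1+1)t$, and take $\mu$ and $m$ from Lemma~\ref{lem:memory} with $\delta=\delta_1/3$. As $t$ is large, $[m]$ can be identified with a subset of $\{0,1\}^t$. For $a\in\{0,1\}^{Kt}$, cut $E(a)$ into $K$ slices of length $c_1t$. For $i\in\{0,1\}^t$ and $b\in[K]$, let $u_b(i,a)\in\{\pm1\}^h$ be the encoding under $E$ of $i$ followed by the $b$-th slice.

Consider a circuit whose input consists of \emph{blocks} $A_1,\dots,A_K,B_1,\dots,B_K$ of $2h$ variables each. It accepts if there are an index $i$ and intersecting vectors $a,a'$ such that, for every $b$, block $A_b$ has word $u_b(i,a)$ and block $B_b$ has word $u_b(i,a')$. The circuit can read $i,a,a'$ off the words and encode them again, so its size is $\Oh(kt)$. Let $\varphi$ be its formula from Corollary~\ref{cor:pcp}. This formula does not depend on the players' inputs.

The players receive vectors of length $mKt=\Theta(kt^2)$. Alice cuts hers into $a_1,\dots,a_m\in\{0,1\}^{Kt}$. For every $b$, she stores the words $u_b(i,a_i)$, $i\in[m]$, in a subspace $U_{A_b}$ by Lemma~\ref{lem:memory}. Bob obtains $a'_1,\dots,a'_m$ and $U_{B_b}$ in the same way. The \emph{defect} of an assignment $\sigma$ to $\varphi$ is the number of violated clauses plus $\sum_D\dist^2(\sigma_D,U_D)$, where $D$ ranges over the blocks.

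\begin{lemma}\label{lem:defect}
If the inputs intersect, some assignment has defect $0$. Otherwise, every assignment has defect $\Omega(kt)$.
\end{lemma}
\begin{proof}
If $a_i$ and $a'_i$ intersect, give each block the sign vector in its subspace that has the $i$-th stored word. The circuit accepts this input, and we extend it to satisfy $\varphi$.

Conversely, let $\sigma$ have defect at most $\tau Kh$ for a small constant $\tau$. Its input part is within distance $\Oh(\tau Kh)$ of an accepted input, say one given by $(i,a,a')$. Call a block $D$ \emph{bad} if $\sigma_D$ differs from this input in more than $\delta h$ positions or $\dist^2(\sigma_D,U_D)>\mu h$. For small $\tau$, fewer than $\delta_1K$ blocks are bad.

If $A_b$ is not bad, its word is within $\delta h$ of both $u_b(i,a)$ and some $u_b(i',a_{i'})$. These codewords are equal because $2\delta<\delta_1$. Hence $i=i'\in[m]$, and $E(a)$ and $E(a_i)$ have the same $b$-th slice. They thus differ in less than a $\delta_1$ fraction of the slices, which gives $a=a_i$. Likewise $a'=a'_i$, so the inputs intersect.\qed
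\end{proof}

\paragraph*{Tools for Step 2: From Assignments to Partitions.}
For a matrix $H$ and a set $S$ of indices, write $H(S)=\sum_{v,v'\in S}H_{vv'}$.

\begin{lemma}\label{lem:partition}
There are a set $V=V_A\sqcup V_B$ of $N$ items, a number $e$, and a matrix $H_0\in\R^{V\times V}$, all independent of the inputs, with the following property. Alice can compute a matrix $H_A$ supported on $V_A\times V_A$, and Bob a matrix $H_B$ supported on $V_B\times V_B$, such that $H=H_0+H_A+H_B$ satisfies:
\begin{enumerate}
\item if the inputs intersect, then $\sum_iH(S_i)=e$ for some partition of $V$ into $k$ parts of size $s$;
\item otherwise, $\sum_iH(S_i)\ge e+N/\Lambda$ for every partition of $V$ into $k$ parts.
\end{enumerate}
The three matrices are symmetric, with zero diagonal and spectral norm $\Oh(1)$.
\end{lemma}
\begin{proof}
View a partition as a coloring $\chi$ of the items by the unit vectors of $\R^k$. For every variable $v$ of $\varphi$, create two literal items $v,\bar v$ and two items $T_v,F_v$. For every clause, create one item $z_j$ for each of its literals $l_j$. The \emph{energy} of $\chi$ is the sum of the following nonnegative terms.
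\begin{enumerate}
\item[(a)] For every variable $v$: $\|\chi(v)+\chi(\bar v)-\chi(T_v)-\chi(F_v)\|_2^2$ and $\langle\chi(T_v),\chi(F_v)\rangle$.
\item[(b)] For every clause: $\|\sum_j\chi(z_j)-\sum_j\chi(l_j)\|_2^2$, and $\langle\chi(z_1),\chi(F_v)\rangle$ for each of its variables $v$.
\item[(c)] For every block $D$: $\sum_{v\in D}\|\chi(F_v)-\bar\chi_D\|_2^2$, where $\bar\chi_D$ is the mean of these vectors $\chi(F_v)$.
\item[(d)] For every block $D$ and color $i$: $\dist^2\bigl((\chi(v)[i]-\chi(\bar v)[i])_{v\in D},\,U_D\bigr)$.
\end{enumerate}
Let $V_A$ consist of the literal items of $A_1,\dots,A_K$, and let $V_B$ contain all other items.

The energy equals $\sum_i\tilde H(S_i)$ for a symmetric matrix $\tilde H$. Terms (a) and (b) contribute $\Oh(1)$ bounded entries per row. For each block, (c) contributes an orthogonal projection, and (d) contributes $\bigl(\begin{smallmatrix}P&-P\\-P&P\end{smallmatrix}\bigr)$, where $P$ projects onto $U_D^\perp$. Since $P$ has trace $2h-m$, the trace of $\tilde H$ is independent of the inputs. Let $H_0$ collect (a)--(c), let $H_A$ and $H_B$ collect the terms (d) of the two players, and delete the diagonals. With $e=-\operatorname{tr}\tilde H$, the energy is $\sum_iH(S_i)-e$.

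Suppose that $\sigma$ has defect $0$. Give every variable a \emph{home} in $[K]$: the variables of $A_b$ and $B_b$ have home $b$, and the others are spread evenly. If $v$ has home $b$, give color $2b-1$ to $F_v$ and the false literal of $v$, and color $2b$ to $T_v$ and the true literal. Give the items $z_j$ of a clause the colors of its literals, permuted so that $z_1$ has the color of a true literal. All terms vanish. Each color is used at most $t\polylog(kt)\le s$ times. We add items that occur in no term until there are $N$ in total, and use them to fill every part to size $s$.

Conversely, let $\chi$ have energy $\mathcal E$. Set $\sigma_v=-1$ if $\chi(v)=\chi(F_v)$, and $\sigma_v=+1$ otherwise. Call $v$ \emph{sound} if its terms (a) vanish. In this case exactly one literal of $v$ has the color of $F_v$, namely the false one. If the variables of a clause are sound and its terms (b) vanish, then $z_1$ has the color of one of its literals, and this literal is true. Terms (a) and (b) are integers and variables occur $\Oh(1)$ times, so $\sigma$ violates $\Oh(\mathcal E)$ clauses.

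For a block $D$, let $i$ be the most frequent color among its items $F_v$. The number of these items with another color is $|D|(1-\|\bar\chi_D\|_\infty)\le|D|(1-\|\bar\chi_D\|_2^2)$, which is the term (c). If $v$ is sound and $F_v$ has color $i$, then $\chi(v)[i]-\chi(\bar v)[i]=-\sigma_v$. Thus $\dist^2(\sigma_D,U_D)$ is at most twice the term (d) of color $i$, plus eight times the number of other variables of $D$. Summing over the blocks shows that $\sigma$ has defect $\Oh(\mathcal E)$. For disjoint inputs, Lemma~\ref{lem:defect} gives $\mathcal E=\Omega(kt)$, which exceeds $N/\Lambda$.\qed
\end{proof}

\paragraph*{Tools for Step 3: From Quadratic Forms to Strings.}

\begin{fact}[Mean central limit theorem~\cite{Goldstein}]\label{fact:clt}
Let $\xi_1,\dots,\xi_m$ be independent and centered, with $|\xi_i|\le2$ and total variance $W$. If $Z$ is standard Gaussian and $f$ is $1$-Lipschitz, then $|\E f(\sum_i\xi_i)-\E f(\sqrt W Z)|=\Oh(1)$.
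\end{fact}

\begin{lemma}\label{lem:strings}
Let $\ell_0=\lceil\eps^{-2}\log(k/\eps)\rceil$. With public randomness and no communication, each player can construct strings $x_v\in\{\pm1\}^{\ell_0}$ for his or her items so that, with probability at least $0.99$, every $S\subseteq V$ satisfies
\[
\frac1{\ell_0}\Bigl\|\sum_{v\in S}x_v\Bigr\|_1=\sqrt{\frac2\pi}\,\sqrt{|S|-\frac{H(S)}{\Lambda^2}}\pm\Oh(1+\eps|S|).
\]
\end{lemma}
\begin{proof}
The positions are generated independently, each as a vector $\xi\in\{\pm1\}^V$. Let $\beta=\Oh(1)$ bound the norms of $H_0,H_A,H_B$. Draw independent centered Gaussian vectors with covariances $\beta I-H_0$, $\beta I_{V_A}-H_A$, and $\beta I_{V_B}-H_B$. The first is public, and the others are drawn by Alice and Bob. Their sum $\gamma$ has covariance $2\beta I-H$, and the owner of $v$ knows $\gamma_v$. Let $\omega_v$ be $\gamma_v/\Lambda$ clipped to $[-1,1]$. Given $\gamma$, the signs $\xi_v$ are drawn independently with means $\omega_v$.

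Fix $S\ne\emptyset$ and put $W=\sum_{v\in S}(1-\omega_v^2)$ and $W_0=|S|(1-2\beta/\Lambda^2)\ge|S|/2$. Applying Fact~\ref{fact:clt} conditionally on $\gamma$ gives
\[
\E\Bigl|\sum_{v\in S}\xi_v\Bigr|=\E\Bigl|\sum_{v\in S}\omega_v+\sqrt W Z\Bigr|\pm\Oh(1).
\]
As $\Lambda^2$ is much larger than $\log N$, we have $\sum_v\E\max(0,\gamma_v^2/\Lambda^2-1)\le1$. So clipping changes each of $\sum_S\omega_v$ and $W$ by at most $1$ in expected absolute value. The variance of $\sum_S\gamma_v^2$ is twice the squared Frobenius norm of the covariance matrix on $S$, which is $\Oh(|S|)$. Therefore
\[
\E\bigl|\sqrt W-\sqrt{W_0}\bigr|\le\E|W-W_0|/\sqrt{W_0}=\Oh(1).
\]
Up to an error $\Oh(1)$, we are left with $\E|\Lambda^{-1}\sum_S\gamma_v+\sqrt{W_0}Z|$. This centered Gaussian has variance $|S|-H(S)/\Lambda^2$, which gives the main term of the claim.

Finally, apply Fact~\ref{fact:contraction} to the functions $|\langle\lambda,\xi\rangle|$ with $\|\lambda\|_1\le1$. The largest deviation of their average over the $\ell_0$ positions from their mean has expectation at most
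\[
\frac6{\ell_0}\E\max_v\Bigl|\sum_j\zeta_jx_v[j]\Bigr|=\Oh\bigl(\sqrt{\log(N)/\ell_0}\bigr)=\Oh(\eps).
\]
Markov's inequality and the choice $\lambda=\one_S/|S|$ complete the proof.\qed
\end{proof}

\paragraph*{Combining the Pieces: A Protocol for Disjointness.}

\begin{fullone}[Full version]
There is a constant $c$ such that the following holds for all $k\ge2$, $\eps\in(0,1/2)$, $p\ge1$, and $\ell\ge\eps^{-2}\log(k/\eps)$. Suppose that a $p$-pass algorithm returns an $\eps$-estimate with probability at least $2/3$ on every stream of at most $k/\eps^2$ strings in $\{0,1\}^\ell$. Then it uses
\[
\Omega\Bigl(\frac{k}{p\,\eps^4\log^c(k/\eps)}\Bigr)
\]
bits. The same holds for returning a $(1+\eps)$-approximate set of centers.
\end{fullone}
\begin{proof}
Let $X$ consist of the $N\le k/\eps^2$ strings of Lemma~\ref{lem:strings}, padded to length $\ell$ with a fixed symbol, and assume that the conclusion of the lemma holds. By~\eqref{eq:l1}, $\OPT(X)=\frac{\ell_0}2(N-\Gamma)$, where $\Gamma$ is the maximum of $\ell_0^{-1}\sum_i\|\sum_{v\in S_i}x_v\|_1$ over partitions into $k$ parts. An $\eps$-estimate determines $\Gamma$ up to $\eps N$. Put
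\[
u=\frac{k\sqrt s}{\Lambda^4},\qquad\Gamma_0=k\sqrt s-\frac e{2\Lambda^2\sqrt s}.
\]
Our parameters satisfy $k\le u$ and $\eps N\le u$. Hence the errors in Lemma~\ref{lem:strings} add up to $\Oh(u)$ over any partition.

If the inputs intersect, take the partition from Lemma~\ref{lem:partition}. Since $|H(S_i)|=\Oh(s)$ and $\sqrt{1+z}\ge1+z/2-z^2/2$ for $|z|\le1$,
\[
\sum_i\sqrt{s-H(S_i)/\Lambda^2}\ge\Gamma_0-\Oh(u).
\]
If the inputs are disjoint, the inequality $\sqrt z\le(s+z)/(2\sqrt s)$ gives, for every partition,
\[
\sum_i\sqrt{|S_i|-H(S_i)/\Lambda^2}\le\frac{2N-(e+N/\Lambda)/\Lambda^2}{2\sqrt s}=\Gamma_0-\frac{\Lambda u}2.
\]
As $\Lambda$ is large and $\Gamma_0$ is public, an $\eps$-estimate distinguishes the two cases.

Place Alice's strings before Bob's. The players simulate an algorithm with $M\ge1$ bits of memory by exchanging its state at most $2p$ times, after which both know its answer. If the answer is a set of centers, they discard the padding and exchange the costs of their own strings. This takes $\Oh(\log(k/\eps))$ bits and yields an $\eps$-estimate. The protocol errs with probability at most $1/3+0.01$, so Fact~\ref{fact:disj} gives $pM=\Omega(kt^2)=\Omega(k\eps^{-4}\Lambda^{-17})$.

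It remains to treat $s<\Lambda^8$. Then $\eps^{-4}=\Oh(\Lambda^{32})$, and it suffices to show $pM=\Omega(k)$. Take inputs $a,a'$ of length $\lceil k/2\rceil$. For every $i$, Alice contributes a string that encodes $(i,0)$ if $a[i]=1$ and $(i,1)$ otherwise. Bob contributes $(i,0)$ if $a'[i]=1$ and $(i,2)$ otherwise. For even $k$, add one new string. The resulting $k+1$ strings have optimal cost $0$ exactly when the inputs intersect, and Fact~\ref{fact:disj} applies again.\qed
\end{proof}

\section{A One-Pass Algorithm for the Optimal Cost}
Let $g$ be a power of four, to be chosen as $\tOh(\eps^{-2})$, and put $\eta=g^{-1/2}$ and $L=\log(n\ell g)$. From here on, $\tOh$ hides powers of $L$, and $g$ exceeds a sufficiently large polynomial in $L$. The algorithm groups the strings, samples from every group, and keeps a short sketch of each sample.

Applying the second-moment sketch of~\cite{AMS} to unary encodings, we give each string a \emph{distance sketch} of $\tOh(g)$ bits. With probability at least $0.99$, these sketches yield values $\td$ with $\hd\le\td\le(1+\eta)\hd$ for all pairs of input strings. We condition on this event.

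\paragraph*{Groups and Samples.}
For $F>0$, an \emph{$F$-grouping} partitions $X$ into $\Oh(kL^2)$ groups. Each group $G$ has an \emph{anchor} $a_G\in X$ and a \emph{radius} $r_G\ge0$ such that $\hd(x,a_G)\le r_G$ for all $x\in G$, and $|G|r_G\le3F/k$.

We construct it with Meyerson's rule~\cite{Meyerson} and Chen's rings~\cite{Chen}. Let $\delta(x)$ be the smallest value of $\td$ between an arriving string $x$ and an existing anchor, or $\infty$ if there is none. With probability $\min(1,k\delta(x)/F)$, the string becomes its own anchor and has radius $0$. Otherwise it takes the anchor attaining $\delta(x)$, and its radius is $\delta(x)$ rounded up to a power of two, or $0$ if $\delta(x)=0$. Strings with the same anchor and radius fill a group $G$ until $|G|r_G\ge F/k$, and then start a new one. We run this for $F=1,2,4,\dots$ up to $2n\ell$ and stop each run that exceeds the allowed number of groups. The following standard lemma is proved in Appendix~\ref{app}.

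\begin{lemma}\label{lem:groups}
Every surviving run yields an $F$-grouping. With probability at least $0.99$, a run with $F\le2\max(1,\OPT(X))$ survives.
\end{lemma}

At the end we use the smallest surviving $F$, and we write $\Psi=\OPT(X)+F$. By reservoir sampling, we keep $g$ independent uniform elements of each group $G$, each of weight $|G|/g$. They form a weighted set $Y$ of size $\tOh(kg)$. For $y\in Y$, let $a_y$ and $r_y$ be the anchor and radius of its group. Then
\[
w(y)r_y\le\Delta:=3F/(kg).
\]

A \emph{solution} for $Y$ is a list $C$ of $k$ centers together with an assignment of the samples to them. Its \emph{cost} is the weighted sum of the assigned distances, and the \emph{load} of a center is the weight assigned to it. Write $D_G=\hd(a_G,C)$. The solution is \emph{tidy} if, whenever $D_G>10r_G$, every center within distance $4D_G$ of $a_G$ has load at least $|G|/10$.

Any solution can be made tidy without raising its cost. If $G$ and $c$ violate the condition, move $c$ to $a_G$ and assign all samples of $G$ to it as well. The other samples of $c$ lose at most $0.4|G|D_G$, while those of $G$ gain at least $|G|(D_G-2r_G)\ge0.8|G|D_G$. The cost strictly decreases, so repeating this move terminates. The move needs the centers and anchors as strings, but not the samples.

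\begin{theorem}\label{thm:sample}
For every $F$-grouping, the following hold with probability at least $0.99$.
\begin{enumerate}
\item $\OPT(Y)\le\OPT(X)+\tOh(\eta\Psi)$.
\item Every tidy solution for $Y$ with centers $C$ and cost $Q\le2\Psi$ satisfies $\nu(X,C)\le Q+\tOh(\eta\Psi)$.
\end{enumerate}
\end{theorem}

We prove this in Section~\ref{sec:sample}.

\paragraph*{Sketches.}
Regard $\Sigma$ as a subset of $\mathbb{F}_P$ for a prime $P=\Theta(\ell+|\Sigma|)$ larger than $\ell$ and $|\Sigma|$. Allowing the extra symbols in centers changes no optimal cost. A \emph{scale} is a power of two $r$ with $1/(gn)\le r\le12\ell$. For each scale, we perform $\Oh(L)$ independent repetitions of the following.
\begin{enumerate}
\item Include every position in a set $J$ independently with probability $\theta=\min(1,g/r)$.
\item While reading a string $x$, compute its \emph{syndrome} $(\sum_{j\in J}x[j]j^i)_{0\le i<6g^{3/2}}$ over $\mathbb{F}_P$. Keep it if $x$ becomes an anchor. By the Vandermonde determinant, the syndromes of $x$ and $x'$ determine $x-x'$ on $J$ if it has at most $3g^{3/2}$ nonzero entries there.
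\item When a string becomes a sample $y$ with $0<r_y\le r/\eta$, recover $y-a_y$ on $J$. Keep each nonzero entry independently with probability $q_y=\min(1,g/(\theta r_y))$, up to a limit of $6g$ entries. Every sample uses fresh coins, even if it repeats another sample.
\end{enumerate}
We also keep the distance sketch and the stream index of every anchor and sample.

\begin{lemma}\label{lem:sketch}
The sketches, including their random seeds, take $\tOh(kg^2)$ bits. With probability at least $0.99$, they determine $\med(S)$ for all $S\subseteq Y$ simultaneously, up to an error of
\[
\tOh\bigl(\eta\med(S)+\eta\Delta|S|+\Delta\sqrt{|S|}\bigr).
\]
\end{lemma}
\begin{proof}
There are $\tOh(k)$ anchors with $\tOh(g^{3/2})$ bits each, and $\tOh(kg)$ samples with $\tOh(g)$ bits each. We first assume that the sets $J$ are truly random.

For a nonempty $S$ of total weight $W$, choose an anchor $o$ that minimizes $B=\sum_{y\in S}w(y)b(y)$, where $b(y)=r_y+\td(a_y,o)\ge\hd(y,o)$. To bound $B$, let $c$ be a median of $S$ and consider the anchor of a sample that minimizes $r_y+\hd(y,c)$. It is within $2(r_y+\hd(y,c))$ of $a_y$ for every $y\in S$. Hence
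\begin{equation}\label{eq:B}
B\le5(\med(S)+\Delta|S|).
\end{equation}
If $B=0$, we answer $0$. Otherwise $1/(gn)\le B/W\le6\ell$, and we take the scale $r$ with $B\le rW<2B$.

For a distribution $\lambda$ on $X$, let
\[
\psi_j(\lambda)=\max_a\Bigl(\Pr_{x\sim\lambda}[x[j]=a]-\Pr_{x\sim\lambda}[x[j]=o[j]]\Bigr)\ge0.
\]
If $\psi_j(\lambda)>0$, then more than half of the mass disagrees with $o$ at position $j$. With $\lambda_S$ denoting the normalized weights of $S$,
\[
\med(S)=\sum_{y\in S}w(y)\hd(y,o)-W\sum_j\psi_j(\lambda_S).
\]
The distance sketches give the first sum up to $\eta B$. We approximate the second in three stages. Fix $o$, $r$, and one repetition. The bounds below hold for all $S$ with these values of $o$ and $r$.

\smallskip\noindent\textsf{\bfseries Far samples.}
Call $y$ \emph{far} if $b(y)>r/\eta$. Obtain $\lambda'_S$ from $\lambda_S$ by moving the mass of the far samples, which is at most $\eta$, to $o$. No $\psi_j$ increases, none drops by more than $2\eta$, and at most $2r$ of them were positive. So $W\sum_j\psi_j$ changes by at most $4\eta rW$.

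\smallskip\noindent\textsf{\bfseries Sampled positions.}
We claim that, with probability at least $0.95$, every distribution $\lambda$ on $X$ whose mean distance to $o$ is at most $r$ satisfies
\begin{equation}\label{eq:positions}
\Bigl|\frac1\theta\sum_{j\in J}\psi_j(\lambda)-\sum_j\psi_j(\lambda)\Bigr|=\tOh(\eta r).
\end{equation}
We may assume $\theta=g/r<1$. Let $\phi_j$ be the vector of symbol frequencies of $\lambda$ at position $j$ minus the unit vector of $o[j]$ if $j\in J$, and let $\phi_j=0$ otherwise. Then $\one[j\in J]\psi_j(\lambda)$ is a $\sqrt2$-Lipschitz function of $\phi_j$. By Fact~\ref{fact:contraction}, the expected supremum of the left side of~\eqref{eq:positions} is
\[
\Oh(1/\theta)\cdot\E\sup_\lambda\sum_x\lambda(x)Z_x,\qquad Z_x=\sum_{j\in J}\bigl(\zeta_j[x[j]]-\zeta_j[o[j]]\bigr).
\]
Each $Z_x$ is a sum of independent centered terms bounded by $2$, with total variance $2\theta\,\hd(x,o)$. By Bernstein's inequality, $\max_x|Z_x|/\sqrt{1+\theta\,\hd(x,o)}$ has expectation $\Oh(L)$. By concavity, the displayed expression is $\Oh(L\sqrt{1+\theta r}/\theta)=\Oh(L\eta r)$. Markov's inequality proves the claim.

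Moreover, by Chernoff bounds, the following holds with probability at least $0.99$. Any two input strings $x,x'$ differ in at most $2\theta\,\hd(x,x')+g/2$ positions of $J$, and no sample exceeds its limit of $6g$ entries. For the latter, note that the expected number of kept entries is at most $q_y(2\theta r_y+g/2)\le5g/2$. Strings at distance at most $r/\eta$ then differ in at most $3g^{3/2}$ positions of $J$. So, for every $y$ that is not far, the recovery of $y-a_y$ succeeded, and we can also recover $a_y-o$ on $J$. In addition, $\psi_j(\lambda'_S)$ is positive for at most $2(2\theta r+g/2)\le5g$ positions of $J$.

\smallskip\noindent\textsf{\bfseries Kept entries.}
Let $\score_j(x,c)=\one[x[j]=c[j]]-\one[x[j]=o[j]]$. Let $y'=o$ if $y$ is far, and $y'=y$ otherwise. By the last observation,
\begin{equation}\label{eq:scores}
\frac W\theta\sum_{j\in J}\psi_j(\lambda'_S)=\frac1\theta\max_c\sum_{y\in S}w(y)\sum_{j\in J}\score_j(y',c),
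\end{equation}
where $c\in\mathbb{F}_P^J$ differs from $o$ in at most $5g$ positions. Our estimate of $W\sum_j\psi_j(\lambda_S)$ is the right side with one change. If $y$ is not far and $r_y>0$, we replace its score by the unbiased estimate
\[
\score_j(a_y,c)+\frac{\one[\text{entry $j$ of $y$ was kept}]}{q_y}\bigl(\score_j(y,c)-\score_j(a_y,c)\bigr).
\]
Scores are unchanged when $o$ is subtracted from all strings, so the stored differences suffice to evaluate this estimate.

Fix $J$, $S$, and $c$. The change in the double sum is a sum of at most $5g|S|$ independent centered terms. A term is zero if $q_y=1$, and otherwise has absolute value at most $2w(y)/q_y\le2\Delta\theta/g$. For each size of $S$, there are $2^{\Oh((|S|+g)L)}$ pairs $(S,c)$. By Hoeffding's inequality and a union bound, with probability at least $0.99$ the change in~\eqref{eq:scores} is, for every $S$,
\[
\frac\Delta g\cdot\Oh\bigl(\sqrt{g|S|(|S|+g)L}\bigr)=\tOh\bigl(\eta\Delta|S|+\Delta\sqrt{|S|}\bigr).
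\]
By~\eqref{eq:B}, the errors of all stages add up to the claimed bound. Thus a repetition is accurate for all $S$ with the given $o$ and $r$ with probability at least $0.9$.

\smallskip\noindent\textsf{\bfseries Random bits.}
We use Nisan's generator in the manner of Indyk~\cite{Indyk}. It produces $\ell$ blocks of $\Oh(L)$ bits from a seed of $\tOh(M)$ bits, works in space $\tOh(M)$, and fools every read-once branching program with $M$ bits of state up to error $0.1$~\cite{Nisan}. Fix the input and all random choices except $J$, including a thinning coin for each final sample and each position. A program that reads the choices for $J$ in order of position can maintain the anchors' syndromes, the kept entries, and each sample's number of mismatches with its anchor in $J$. This takes $M=\tOh(kg^2)$ bits. Its final state determines whether the recoveries in item~3 succeed and the resulting estimates are accurate. With a pseudorandom $J$, this event therefore has probability at least $0.8$.

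Finally, for each $S$, we take the median estimate over the repetitions, which use independent seeds. With probability at least $0.99$, most repetitions are accurate for each of the $\tOh(k)$ pairs $(o,r)$.\qed
\end{proof}

\begin{fulltwo}[Full version]
Let $k\le n$, $\eps\in(0,1/2)$, and $|\Sigma|=n^{\Oh(1)}$. There is a one-pass algorithm that uses $k\eps^{-4}\polylog(n\ell/\eps)$ bits and, on every stream of at most $n$ strings in $\Sigma^\ell$, returns an $\eps$-estimate with probability at least $2/3$. With a second pass and $k\ell|\Sigma|\polylog(n\ell/\eps)$ more bits, it also returns a $(1+\eps)$-approximate set of centers.
\end{fulltwo}
\begin{proof}
After the pass, enumerate the partitions of $Y$ into $k$ parts, and let $\hat Q$ be the smallest sum of the estimates from Lemma~\ref{lem:sketch}. Return $\hat Q$, or $0$ if $\hat Q<1/2$.

\smallskip\noindent\textsf{\bfseries Correctness.}
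Assume that the distance sketches, Lemmas~\ref{lem:groups} and~\ref{lem:sketch}, and Theorem~\ref{thm:sample} all succeed. A partition of true cost $Q$ is estimated with error
\[
\tOh\bigl(\eta Q+\eta\Delta|Y|+\Delta\sqrt{k|Y|}\bigr)=\tOh(\eta(Q+F)).
\]
By the first part of Theorem~\ref{thm:sample}, the selected partition has cost $Q\le\OPT(X)+\tOh(\eta\Psi)\le2\Psi$. Make the solution formed by its medians tidy, and let $C$ be the resulting centers. The second part of the theorem gives
\[
\OPT(X)\le\nu(X,C)\le Q+\tOh(\eta\Psi).
\]
So both $\hat Q$ and $\nu(X,C)$ are within $\tOh(\eta\Psi)$ of $\OPT(X)$. Since $\Psi\le3\max(1,\OPT(X))$, a suitable $g=\tOh(\eps^{-2})$ makes this error at most $\frac\eps2\max(1,\OPT(X))$. Costs on $X$ are integers, so the case $\OPT(X)=0$ is covered too.

\smallskip\noindent\textsf{\bfseries Space.}
The $\Oh(L)$ runs take $\tOh(kg^2)=\tOh(k/\eps^4)$ bits, and the enumeration reuses its space. The second pass stores the anchors in full. It also recognizes the samples by their stream indices and adds their weights to one counter per part, position, and symbol. These counters give the medians, which we then make tidy.\qed
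\end{proof}

For Corollary~\ref{cor:centers}, it only remains to note that $\Omega(k\ell)$ bits are necessary. On $k$ distinct strings, the output must be the input itself, and there are $\binom{2^\ell}k\ge2^{k\ell/2}$ such inputs.

\section{Proof of Theorem~\ref{thm:sample}}\label{sec:sample}
We use chaining, as is common in the analysis of coresets~\cite{CLSS}. The new point is that tidiness lets us describe each center with a precision that depends on its load. For a string $c$, let $\rho_c=\hd(c,X)$.

\begin{lemma}\label{lem:net}
For every integer $m\ge1$, there is a family $\mathcal U_m$ of $2^{\Oh(mL^2)}$ real functions on $X$ such that every string $c$ has some $u\in\mathcal U_m$ with $|u(x)-\hd(x,c)|\le\rho_c/\sqrt m$ for all $x\in X$.
\end{lemma}
\begin{proof}
Let $o\in X$ be nearest to $c$. Then
\[
\hd(x,c)=\hd(x,o)+\sum_{j:\,c[j]\ne o[j]}\bigl(\one[x[j]=o[j]]-\one[x[j]=c[j]]\bigr).
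\]
Replace this sum of $\rho_c$ terms by $\rho_c$ times the average of $\Oh(mL)$ randomly chosen terms. By Hoeffding's inequality, some choice has the required accuracy for all $x\in X$. The resulting function is specified by $o$, $\rho_c$, and the chosen pairs $(j,c[j])$.\qed
\end{proof}

For $f\colon X\to\R$, let $\osc_Gf=\max_Gf-\min_Gf$, and define
\[
Z(f)=\sum_{y\in Y}w(y)f(y)-\sum_{x\in X}f(x),\qquad\|f\|^2=\frac1g\sum_G(|G|\osc_Gf)^2.
\]
Here $\|\cdot\|$ is a seminorm. Hoeffding's inequality gives $\Pr[|Z(f)|>z\|f\|]\le2e^{-2z^2}$, and Cauchy--Schwarz gives $|Z(f)|\le\tOh(\sqrt{kg})\|f\|$ for every sample. For any $C$, the function $f_C=\hd(\cdot,C)$ has $\osc_Gf_C\le2r_G$, so $\|f_C\|=\tOh(\Psi/\sqrt{kg})$. Applied to an optimal $C$ for $X$, this proves the first part of the theorem with probability at least $0.995$.

Let $\mathcal F_0=\{0\}$. For $1\le i\le I:=\log\sqrt g$, let $\mathcal F_i$ contain all functions $\min(u_1,\dots,u_k)$ with $u_j\in\mathcal U_{4^im_j}$ for positive integers $m_j$ of sum at most $3k$. These families do not depend on $Y$, and $\log|\mathcal F_i|=\Oh(4^ikL^2)$. By a union bound, with probability at least $0.995$,
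\begin{equation}\label{eq:chain}
|Z(f-f')|\le\tOh(2^i\sqrt k)\,\|f-f'\|\qquad\text{for all }i\in[I],\ f\in\mathcal F_i,\ f'\in\mathcal F_{i-1}.
\end{equation}

\begin{lemma}\label{lem:approx}
If a tidy solution has centers $C$ and cost $Q\le2\Psi$, then for every $0\le i\le I$ there is $f_i\in\mathcal F_i$ with $\|f_i-f_C\|=\tOh(2^{-i}\Psi/\sqrt{kg})$.
\end{lemma}
\begin{proof}
We have seen the case $i=0$, so let $i\ge1$. For a center $c$ of load $W_c$, put $m_c=1+\lfloor kW_c\rho_c/\Psi\rfloor$. Since $\sum_cW_c\rho_c\le Q$, we have $\sum_cm_c\le3k$. Take $u_c\in\mathcal U_{4^im_c}$ from Lemma~\ref{lem:net}, and let $f_i=\min_cu_c$.

Fix $x\in G$, and call $c$ \emph{relevant} if $\hd(x,c)\le3f_C(x)$. As $\rho_c\le\hd(x,c)$, every $u_c(x)$ lies between $\frac12\hd(x,c)$ and $\frac32\hd(x,c)$. Hence the minima defining $f_i(x)$ and $f_C(x)$ are both attained at relevant centers.

A relevant center satisfies
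\[
\rho_c\le3(D_G+r_G)\qquad\text{and}\qquad|G|\rho_c\le100\,m_c\Psi/k.
\]
The first bound holds because $f_C(x)\le D_G+r_G$. If $D_G\le10r_G$, it implies $|G|\rho_c\le33|G|r_G\le99F/k$. Otherwise $\hd(a_G,c)\le3D_G+4r_G\le4D_G$, and tidiness gives $|G|\rho_c\le10W_c\rho_c\le10m_c\Psi/k$. This proves the second bound. Multiplying the two bounds, we obtain
\[
|f_i(x)-f_C(x)|^2\le\max_{c\text{ relevant}}\frac{\rho_c^2}{4^im_c}\le\frac{300\,\Psi\,(D_G+r_G)}{4^ik|G|}.
\]
Therefore $\|f_i-f_C\|^2=\Oh(4^{-i}\Psi/(kg))\sum_G|G|(D_G+r_G)$. Every sample of $G$ is at distance at least $D_G-r_G$ from its center, so the last sum is at most $Q+2\sum_G|G|r_G=\tOh(\Psi)$.\qed
\end{proof}

Now write $f_C=(f_C-f_I)+\sum_{i=1}^I(f_i-f_{i-1})$. By Lemma~\ref{lem:approx} and~\eqref{eq:chain}, each term of the sum contributes $\tOh(\Psi/\sqrt g)$ to $|Z(f_C)|$. The first term contributes at most $\tOh(\sqrt{kg})\|f_C-f_I\|=\tOh(\Psi/\sqrt g)$. Thus
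\[
\nu(X,C)=\nu(Y,C)-Z(f_C)\le Q+\tOh(\eta\Psi),
\]
which is the second part of Theorem~\ref{thm:sample}.\qed

\appendix
\section{Omitted proofs}\label{app}

\begin{proof}[of Corollary~\ref{cor:pcp}]
Repeat the system of Fact~\ref{fact:pcp} until it has at least as many constraints as the circuit has inputs. Encode the auxiliary symbols in binary, and express each constraint by $\Oh(1)$ clauses of size at most three, using private extra variables. This gives all the properties except the bound on occurrences.

For that bound, we use expander replacement~\cite{PY}. Replace each variable by a cloud with one copy per occurrence and one more copy that keeps the variable's name. On each cloud, place a bounded-degree graph of edge expansion at least one, and add two clauses per edge to express equality. Satisfying assignments extend by copying. If $u$ clauses are violated, then at most $u$ copies disagree with the majority of their cloud. The majority assignment thus violates at most $2u$ original clauses and differs from the named copies in at most $u$ variables. The distance bound follows.\qed
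\end{proof}

\begin{proof}[of Lemma~\ref{lem:groups}]
A string that does not become an anchor has $\delta(x)<F/k$, so every radius is below $2F/k$. The rule for closing groups then gives $|G|r_G\le3F/k$. Also $\hd(x,a_G)\le r_G$, because $\hd\le\td$.

Consider the smallest guess $F\ge\max(1,\OPT(X))$, run without stopping, and let $\pi_x=\min(1,k\delta(x)/F)$. Fix optimal centers $C^*$. Split $X$ into $\Oh(kL)$ rings by the nearest center in $C^*$ and the distance to it rounded up to a power of two, keeping distance $0$ separate. Within a ring, the sum of the $\pi_x$ up to and including its first anchor has expectation at most $1$. Every later string $x$ of the ring has $\delta(x)\le6\,\hd(x,C^*)$. Hence
\[
\E\sum_x\pi_x\le\Oh(kL)+6k\,\OPT(X)/F=\Oh(kL).
\]
The left side is the expected number of anchors. Each anchor has $\Oh(L)$ unfinished groups, and there are at most $2\sum_x\pi_x$ finished groups. The expected number of groups is therefore $\Oh(kL^2)$. By Markov's inequality, the run survives with probability at least $0.99$ if the constant in the limit on the number of groups is large enough.\qed
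\end{proof}

\end{document}
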